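# Exact Weak Marginals in Conditional Gaussian Junction Trees With a Strong Root: A Proof by Gibbs's Inequality

Claude

*Autonomous unpublished manuscript*

Lauritzen (1992) proved that if a locally consistent junction tree of conditional Gaussian (CG) potentials has a strong root and represents a probability distribution, then each local potential carries the exact cell probabilities, means, and covariances. A simpler proof is given under the same assumptions, with cells of probability zero allowed. One potential is exchanged for the correct weak marginal. The strong root ensures that the total mass is preserved, and the matching of moments then shows that two Kullback–Leibler divergences add up to zero. Hence the exchange has altered nothing. The proof uses no regression formulas and calculates no mean or covariance.

KEY WORDS: Bayesian network; CG potential; Kullback–Leibler divergence; Local consistency; Moment matching.

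Propagation in junction trees is a standard method of computation in networks with both discrete and continuous variables. For the background and the wider literature we refer to the books of Cowell, Dawid, Lauritzen, and Spiegelhalter (1999) and Koller and Friedman (2009). The scheme of Lauritzen (1992) repeatedly replaces a mixture of normal distributions by a single normal distribution. Its justification is Theorem 1 of that article: once a tree with a strong root is locally consistent, the local probabilities, means, and covariances are nevertheless those of the distribution that the tree represents.

A small invented example will accompany the argument:

> A machine runs in one of two equally likely modes, $I=\pm1$. Its temperature $Y$ equals $I$ plus a standard normal disturbance. A sensor reports $Z$, which equals $Y$ plus a standard normal error. The mode, the disturbance, and the error are independent.

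Here $(Y,Z)$ follows a mixture, but the tree stores just one bivariate normal density for the pair.

The original proof reduces the tree to two nodes and distinguishes cases according to the variables they share. In the main case it uses a linear regression on the shared variables to check the means, the mixed moments, and the covariances in turn. Lerner, Segal, and Koller (2001) appeal to the same linearity when justifying their extension of the scheme. Lauritzen and Jensen (2001) and Cowell (2005) organize the computation itself around regressions.

We replace these calculations by an exchange argument. If the potential nearest the root among those with wrong moments were corrected, the new tree would fit the joint distribution strictly better than the old one. This is impossible, because the old tree fits it perfectly.

The ingredients have been used before. That matching moments gives the best CG approximation in Kullback–Leibler divergence is well known (Lauritzen 1996, p. 162; Murphy 1999), and the step behind this is that of the Pythagorean identity of Csiszár (1975). The exchange has the form of an update in the iterative scaling algorithm of Frydenberg and Edwards (1989). Closest in spirit is the decomposition of maximum likelihood estimates along strong decompositions by Frydenberg and Lauritzen (1989). We have not seen the propagation theorem proved by the present argument, and none of these results is assumed in it.

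Sections 1 and 2 give the definitions and two elementary lemmas. Section 3 contains the proof. Section 4 compares it with the original and shows what fails without a strong root.

## 1. CG POTENTIALS AND THEIR MARGINALS

Let $U=\Delta\cup\Gamma$ be a finite set of variables. Those in $\Delta$ are *discrete*, with finitely many states, and those in $\Gamma$ are *continuous*, with real values. A state of a set $A\subseteq U$ is written $x_A=(i,y)$, where the discrete part $i$ is called a *cell*. An integral sign denotes summation over the discrete and Lebesgue integration over the continuous variables. The *mass* of a nonnegative function $\phi$ is its integral $\int\phi$ over all its variables.

We call a function $q(i,y)$ *quadratic* if in each cell it is a polynomial in $y$ of degree at most two. A *CG potential* is a function

$$\phi(i,y)=\chi(i)\exp q(i,y),$$

with $q$ quadratic and $\chi(i)\in\{0,1\}$. If its mass is 1, it is a *CG density*. A CG potential of finite mass is, in each cell, a nonnegative multiple of a nonsingular normal density. It is therefore determined by its cell masses together with the mean and covariance in each cell of positive mass.

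*Definition 1.* Let $\phi$ be a CG potential of finite mass on $B$, and let $A\subseteq B$. The *weak marginal* $\phi^{[A]}$ is the CG potential on $A$ that gives the variables in $A$ the same cell masses, and the same means and covariances within cells, as $\phi$ does. Equivalently, it is the unique CG potential of finite mass on $A$ such that

$$\int q\,\phi^{[A]}=\int q\,\phi\qquad\text{for every quadratic function } q \text{ of } x_A. \tag{1}$$

The weak marginal exists because a finite mixture of nonsingular normal distributions has a finite, positive definite covariance. It is positive on exactly those cells of $A$ to which $\phi$ gives positive mass. A quadratic function of $x_A$ is also a quadratic function of any larger set of variables, so (1) gives

$$(\phi^{[C]})^{[A]}=\phi^{[A]}\qquad\text{for } A\subseteq C\subseteq B. \tag{2}$$

This is the operation written $\sum_{B\setminus A}\phi$ by Lauritzen (1992). There it is also allowed for certain potentials of infinite mass, and it is then an ordinary marginal. To cover this case, when $\phi$ has infinite mass we let $\phi^{[A]}=\int\phi\,dx_{B\setminus A}$, provided that this is a CG potential. In either case $\phi^{[A]}$ has the same mass as $\phi$.

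*Lemma 1.* If $B\setminus A\subseteq\Gamma$ or $A\subseteq\Delta$, then $\phi^{[A]}$, when defined, equals the ordinary marginal $\int\phi\,dx_{B\setminus A}$.

*Proof.* We may assume that the mass is finite. The ordinary marginal satisfies (1), so it suffices to see that it is a CG potential. Under the first condition this holds because marginals of normal densities are normal. Under the second it holds because every nonnegative function of discrete variables is a CG potential. ∎

## 2. JUNCTION TREES OF POTENTIALS

### 2.1 Definitions

A *junction tree* is a finite tree whose nodes, called *universes*, are subsets of $U$ with union $U$, such that a variable common to two universes belongs to every universe on the path between them. Each edge has a *separator*, the intersection of its two ends. We fix a universe $R$ as the root. For $V\ne R$, the *parent* of $V$ is its neighbor in the direction of $R$, and $S(V)$ is the separator between the two.

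Every universe $V$ carries a CG potential $\phi_V$, and every edge carries its own CG potential $\phi_S$ on its separator $S$. The tree is *supportive* if $\phi_V$ vanishes wherever the potential of an adjacent separator does. The *joint belief* of a supportive tree is

$$\phi_U=\phi_R\prod_{V\ne R}\frac{\phi_V}{\phi_{S(V)}}, \tag{3}$$

where $0/0=0$. In each cell this is either zero or the exponential of a quadratic function, so it is a CG potential.

*Definition 2.* The root $R$ is *strong* if each $V\neq R$ satisfies $V\setminus S(V)\subseteq\Gamma$ or $S(V)\subseteq\Delta$. The tree is *locally consistent* if, for all neighbors $V$ and $W$ with separator $S$, the weak marginals on $S$ are defined and

$$\phi_V^{[S]}\propto\phi_S\propto\phi_W^{[S]}. \tag{4}$$

Here $\propto$ denotes equality up to a positive constant factor.

In the example we take $R=\{I,Y\}$ and $L=\{Y,Z\}$, with separator $S=\{Y\}$. Writing $n(\cdot\,;\mu,\sigma^2)$ for the normal density, we put

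$$\phi_R=\tfrac12\,n(y;i,1),\qquad \phi_S=n(y;0,2),\qquad \phi_L=n(y;0,2)\,n(z;y,1).$$

This tree is locally consistent, $R$ is a strong root, and (3) is the joint density of $(I,Y,Z)$.

### 2.2 The Mass of the Joint Belief

We need one fact about the product (3). It follows by the removal of leaves that is familiar from the discrete case (Jensen, Lauritzen, and Olesen 1990).

*Lemma 2.* If a supportive junction tree satisfies

$$\int\phi_V\,dx_{V\setminus S(V)}=\phi_{S(V)}\qquad\text{for all } V\ne R, \tag{5}$$

then $\phi_U$ and $\phi_R$ have the same mass.

*Proof.* Let $L\ne R$ be a leaf and put $S=S(L)$. The variables in $L\setminus S$ occur in no other universe. Integrating them out of (3) turns the factor $\phi_L/\phi_S$ into 1 where $\phi_S>0$. Where $\phi_S=0$, the potential of the parent vanishes, and with it the product of the other factors. The result is thus the joint belief of the tree without $L$. Repeat until only $R$ is left. ∎

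## 3. EXACTNESS OF THE LOCAL POTENTIALS

Let $f$ and $g$ be CG densities on the same variables, with $g>0$ wherever $f>0$. Their Kullback–Leibler divergence is

$$D(f,g)=\int_{f>0}f\log(f/g).$$

It is finite because the logarithm is a polynomial in each cell. We recall Gibbs's inequality and its proof.

*Lemma 3.* We have $D(f,g)\ge0$, with equality only if $f=g$.

*Proof.* Since $\log t\ge 1-1/t$, with equality only at $t=1$, we have $D(f,g)\ge\int_{f>0}(f-g)\ge0$. If $D(f,g)=0$, then by continuity $g=f$ on the cells where $f>0$, and $g$ has no mass left for the other cells. ∎

We can now prove Theorem 1 of Lauritzen (1992). Supportiveness and the proportionality of $\phi_U$ to a density are standing assumptions in Section 5 of that article, and we include them in the statement.

*Theorem 1.* Consider a supportive, locally consistent junction tree of CG potentials with a strong root $R$, whose joint belief $\phi_U$ is proportional to a probability density. Then every universe $V$ satisfies

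$$\phi_U^{[V]}\propto\phi_V .$$

*Proof.* We first normalize. Working outward from $R$, rescale the potentials so that (4) holds with equalities. All potentials then have the same mass. Lemma 1 gives (5), so by Lemma 2 this is also the mass of $\phi_U$, which is finite and positive. After dividing each potential by it, all of them and $\phi_U$ are CG densities.

We show that $\phi_U^{[V]}=\phi_V$ by induction on the distance from $R$ to $V$. Put $\psi=\phi_U^{[V]}$, and *replace $\phi_V$ by $\psi$*, keeping all other potentials. On a cell of $V$ where $\phi_V$ vanishes, so does $\phi_U$, and hence so does $\psi$. The new tree is therefore supportive, and its joint belief is

$$\phi_U^*=\phi_U\,\psi/\phi_V .$$

The new tree also satisfies (5). If $V=R$, there is nothing to check. Otherwise let $W$ be the parent of $V$ and let $S=S(V)$. Lemma 1, equation (2), the induction hypothesis, and local consistency give, in this order,

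$$\int\psi\,dx_{V\setminus S}=\psi^{[S]}=(\phi_U^{[W]})^{[S]}=\phi_W^{[S]}=\phi_S .$$

Since the root potential still has mass 1, Lemma 2 shows that $\phi_U^*$ is a CG density.

Let $q=\log(\psi/\phi_V)$ on the cells where $\psi>0$, and let $q=0$ elsewhere. This is a quadratic function of $x_V$. Wherever $\phi_U>0$ we have $\psi>0$, and so $\log(\phi_U/\phi_U^*)=-q$. Hence by (1),

$$D(\psi,\phi_V)+D(\phi_U,\phi_U^*)=\int q\,\psi-\int q\,\phi_U=0. \tag{6}$$

By Lemma 3 both divergences are zero, and $\psi=\phi_V$. ∎

Thus each normalized potential gives the exact probabilities of its cells and the exact mean and covariance within each cell of positive probability. By (2), further weak marginalization gives the exact distribution of any discrete variable and the exact mean and variance of any continuous variable.

In the example, $\phi_L$ has means 0, variances 2 and 3, and covariance 2. These are also the moments of the mixture that $(Y,Z)$ actually follows.

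## 4. FURTHER REMARKS

We first compare the two proofs. Both remove leaves, and both use the fact that marginalization toward a strong root is ordinary marginalization. These steps are Lemmas 1 and 2 above. The original proof then needs the conditional normal distribution of the outer variables of a leaf, with its affine mean and its constant covariance in each cell, and three matrix calculations. Here all of this is replaced by (6) and the inequality $\log t\ge1-1/t$.

The saving comes from the choice of test function. A direct verification must compare $\phi_V$ with $\phi_U$ on every quadratic function. The exchange argument needs only one, the logarithm of the ratio between the correct potential and the stored one. The two alternatives in the definition of a strong root are distinguished only in the proof of Lemma 1.

The strong root cannot be omitted from the theorem. In the example, replace $Z$ by a discrete variable $J=\pm1$ and let $\phi_L=\frac12 n(y;j,1)$. The tree remains locally consistent, but neither universe is a strong root, and (5) fails. The joint belief is

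$$\phi_U(i,j,y)\propto\exp\{(i+j)y-3y^2/4\}.$$

The cell $(i,j)$ has mass proportional to $\exp\{(i+j)^2/3\}$, and the mean of $Y$ in that cell is $2(i+j)/3$. Consequently

$$E(Y\mid J=1)=\frac{4/3}{1+e^{-4/3}}\approx1.055,$$

whereas $\phi_L$ gives the value 1.
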